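\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem*{claim}{Claim}

\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\bydef}{\stackrel{\bigtriangleup}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{Gaussian Thompson Sampling is Optimal\\when the Decision Set is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Thompson sampling for online linear optimization draws a vector from a
  posterior and plays a best response to it, so one sequence of draws can
  serve all decision sets. We determine how well this can be done by any
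  prior, any likelihood, or any other history-dependent way of drawing the
  vector. For states and decisions in the unit ball of $\R^n$, the optimal
  regret is $\Theta(\min\{n^{1/4}\sqrt T,\,T/\log T\})$ for all $n$ and $T$.
  The Gaussian sampler of Gopalan, 2013, attains this rate once
  $T\ge\sqrt n\log^2T$, so its dependence on the dimension cannot be removed
  by a better model. The lower bound $n^{1/4}\sqrt T$ holds for every
  symmetric convex body of states when $T$ is polynomially large in $n$, and
  for $\ell_p$ balls the optimal rate is $n^{\max\{1/4,1/(2p)\}}\sqrt T$.
\end{abstract}

\section{Setup}
We work in the online linear optimization model of Kalai and Vempala
\cite{KV}. In round $t=1,\dots,T$ a learner picks $d_t$ from a compact set
$\cD\subset\R^n$. A state $s_t\in\cS$ is then revealed, and the learner earns
$\ip{d_t}{s_t}$. The states are fixed in advance but are otherwise arbitrary.
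We take $\cS$ to be the unit ball of a norm $\norm{\cdot}$ on $\R^n$, and we
normalize the rewards by requiring that $\cD$ lie in the unit ball of the dual
norm $\norm{\cdot}_*$.

Write $S_t=s_1+\dots+s_t$ and $H_m=1+\frac12+\dots+\frac1m$, and let $G$ be a
standard Gaussian vector in $\R^n$. For a compact set $W$, put
$h_W(x)=\max_{w\in W}\ip wx$. Let $M(x)$ be a maximizer of $\ip dx$ over
$d\in\cD$, chosen by a fixed measurable rule.

Gopalan \cite{G} studied the following form of Thompson sampling.

\begin{algorithm}[htbp]
  \caption{TSG($\epsilon$), from \cite{G}}
  {\bf for} $t=1,\dots,T$
  \begin{enumerate}
  \item Give $\mu$ the prior $\mathcal N(0,\epsilon^{-1}I_n)$, and model the
    states seen so far as independent
    $\mathcal N(\mu,\frac1{\epsilon(t-1)}I_n)$ vectors. Let $\theta_t$ be a
    posterior draw of $\mu$.
  \item Choose the decision $M(\theta_t)$.
  \end{enumerate}
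  {\bf end for}
\end{algorithm}

As computed in \cite{G}, a positive multiple of $\theta_t$ has the law of
\begin{equation}\label{eq:tsg}
  S_{t-1}+c_tG/\sqrt\epsilon,\qquad
  c_1=1,\quad c_t=\sqrt{1+(t-1)^{-2}}\ \ (t\ge2).
\end{equation}
The resulting regret bound is of order $\sqrt T$, with constants that grow
with $n$. On the Euclidean ball, Gaussian perturbations give
$O(n^{1/4}\sqrt T)$ \cite{ALST}, whereas gradient descent gives $O(\sqrt T)$.
However, gradient descent projects onto $\cD$, while the draws of TSG never
refer to $\cD$. We ask whether the factor $n^{1/4}$ is a defect of the
Gaussian model or the price of this independence.

Call a \emph{sampler} any randomized rule that produces
$\theta_t\in\R^n\setminus\{0\}$ from $\cS$, $T$, the states
$s_1,\dots,s_{t-1}$ and its own earlier draws, without access to $\cD$. The
decision played is $M(\theta_t)$. (We exclude $\theta_t=0$ because it would
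hand the whole problem to the tie-breaking rule.) This class contains Thompson
sampling with any prior and any time-varying likelihood that do not involve
$\cD$. It also contains bootstrap and dropout methods, and perturbed leaders
whose noise is learned from the states. The regret of a sampler, and the best
worst-case regret over all samplers, are
\[
  R(T)\bydef h_\cD(S_T)-\sum_{t=1}^T\ip{M(\theta_t)}{s_t},\qquad
  V(\cS,T)\bydef\inf_{\text{samplers}}\ \sup_{\cD,\,M,\,s_1,\dots,s_T}\E[R(T)].
\]

Forecasting for an agent with unknown rewards was introduced as U-calibration
by Kleinberg et al.\ \cite{KPST}. When the states are the $n$ vertices of a
simplex, Luo, Senapati and Sharan \cite{LSS} showed that the optimal
worst-case expected regret is of order $\sqrt{nT}$; their lower bound already
holds for a known agent. Lower bounds for perturbed leaders are known for
particular kinds of noise, such as independent log-concave coordinates
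\cite{CH} and isotropic Gaussians with predetermined variances \cite{NTF}.
They do not cover noise that adapts to the states. For calibration in high
dimension, Fishelson and Mohri \cite{FM} gave a forecaster based on harmonic
weights, and \cite{Sharp} proves sharp lower bounds by hiding test vectors
from the forecaster. Calibration is a stronger demand than small regret, so
lower bounds for it do not transfer to $V$.

Our bounds use one parameter of $\cS$. A linear change of coordinates leaves
$V$ unchanged, so we may put $\cS$ in \emph{L\"owner position}, in which the
smallest ellipsoid containing it is the Euclidean unit ball. By John's theorem
(see \cite{Ball}), we then have $\norm x_2\le\norm x\le\sqrt n\norm x_2$, and
there is a probability measure $\nu$ on Euclidean unit vectors belonging to
$\cS$ with
\begin{equation}\label{eq:john}
  \E_{u\sim\nu}\ip ux^2=\norm x_2^2/n\qquad\text{for all }x\in\R^n.
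\end{equation}
In this position, define $\kappa\bydef\E\norm G/\sqrt n$. Thus
$1/\sqrt2\le\kappa\le\sqrt n$.

\begin{thm}
  There are absolute constants $c,C>0$ such that the following hold for all
  $n\ge1$ and $T\ge2$. The lower bounds hold however ties are broken.
  \begin{enumerate}
  \item[(a)] If $\cS$ is the Euclidean unit ball, then
    \[
      c\min\Big\{n^{1/4}\sqrt T,\frac T{\ln T}\Big\}\le V(\cS,T)\le
      C\min\Big\{n^{1/4}\sqrt T,\frac T{\ln T}\Big\},
    \]
    and TSG($2\sqrt n/T$) has expected regret at most $3n^{1/4}\sqrt T$.
  \item[(b)] For every $\cS$,
    \[
      c\min\Big\{n^{1/4}\sqrt T,\frac T{\kappa\ln T}\Big\}\le V(\cS,T)\le
      3\sqrt\kappa\,n^{1/4}\sqrt T.
    \]
    The upper bound is achieved by TSG($2\kappa\sqrt n/T$) in L\"owner
    position.
  \item[(c)] If $\cS$ is the $\ell_p$ unit ball, $1\le p\le\infty$, and
    $T\ge n^3$, then
    \[
      c\,n^{\max\{1/4,\,1/(2p)\}}\sqrt T\le V(\cS,T)\le
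      C\,n^{\max\{1/4,\,1/(2p)\}}\sqrt T.
    \]
    For each fixed $p<\infty$, TSG attains this order.
  \end{enumerate}
\end{thm}

\noindent{\bf Note:} By (a), TSG is within a constant factor of the best
sampler once $T\ge\sqrt n\ln^2T$. By (b), the factor $n^{1/4}$ is present for
every state set once $T\ge\kappa^2\sqrt n\ln^2T$. In that range, two examples
are as follows.
\begin{itemize}
\item For the reward vectors $[-1,1]^n$ of the experts problem,
  $\kappa\le\sqrt{2\ln2n}$. Every sampler has regret $\Omega(n^{1/4}\sqrt T)$
  and TSG is within $O((\log 2n)^{1/4})$ of this. A learner who knows $\cD$
  achieves $O(\sqrt{T\log 2n})$.
\item For $m\times m$ matrices of spectral norm at most one, $\kappa\le2$. So
  $V=\Theta(\sqrt{mT})$ and TSG is optimal. A learner who knows $\cD$ achieves
  $O(\sqrt{T\log 2m})$.
\end{itemize}
For a general $\cS$, the gap $\sqrt\kappa$ in (b) remains open.

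The contribution is the lower bound. The upper bounds use the methods of
\cite{KV,ALST,FM}, and we prove them for completeness. The lower bound hides a
chain of decisions in random directions, a device from oracle complexity
\cite{WS}. Closest in form are the chain of length about $\sqrt n$ of Bubeck
et al.\ \cite{BJLLS}, and the shrinking chain with a decoy ball of Weibel et
al.\ \cite{WGKT}, which gives a $T^{3/4}$ bound for oracle-based learners when
$n\gtrsim T^{7/2}$. In those arguments, one query or one batch of queries
passes a link of the chain. Here each link conceals a sign that can be learned
only from about $T/\sqrt n$ noisy states. This keeps the bound alive when $T$
is much larger than $n$, long after a sampler could have seen every direction.

\begin{proof}
Steps 1 and 2 give the upper bounds. Step 3 reduces the lower bounds to the
construction of a chain, and Steps 4 and 5 construct the chains.

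\step{Step 1: perturbed leaders.}
Let $Z$ be a symmetric integrable random vector with density $\varphi$, and
put $\lambda=\sup_{s\in\cS}\int|\varphi(x-s)-\varphi(x)|\,dx$. Suppose
$\theta_t$ has the law of $S_{t-1}+p_t$, where $p_t=c_tZ$ and $c_t\ge1$, and
set $c_0=0$, $p_0=0$. Only the marginal laws affect the expected reward, so we
may use the same $Z$ in all rounds. The be-the-leader inequality \cite{KV},
applied to the vectors $s_t+p_t-p_{t-1}$, reads
\[
  \sum_{t=1}^T\ip{M(S_t+p_t)}{s_t+p_t-p_{t-1}}\ge h_\cD(S_T+p_T).
\]
The right side has mean at least $h_\cD(S_T)$, by Jensen's inequality. By the
symmetry of $Z$,
$\E\ip{M(S_t+p_t)}{p_t-p_{t-1}}\le|c_t-c_{t-1}|\,\E h_\cD(Z)$. Since rewards
lie in $[-1,1]$ and $s_t/c_t\in\cS$, replacing $M(S_t+p_t)$ by
$M(S_{t-1}+p_t)$ changes the expected reward of round $t$ by at most
$\lambda$. Hence
\begin{equation}\label{eq:fpl}
  \E[R(T)]\le\lambda T+\E h_\cD(Z)\sum_{t=1}^T|c_t-c_{t-1}|.
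\end{equation}
If $Z$ has i.i.d.\ coordinates with an absolutely continuous density of Fisher
information $I$, then Cauchy--Schwarz gives
$\int|\ip{\nabla\varphi}s|\le\sqrt I\norm s_2$. Therefore
$\lambda\le\sqrt I\sup_{s\in\cS}\norm s_2$.

For TSG we use (\ref{eq:tsg}). Ties have probability zero, $I=\epsilon$, and
$\sum_t|c_t-c_{t-1}|\le2\sqrt2-1<2$. So whenever $\cS$ lies in the Euclidean
unit ball and $w\ge\E h_\cD(G)$, the choice $\epsilon=2w/T$ gives
\begin{equation}\label{eq:width}
  \E[R(T)]\le\sqrt\epsilon\,T+2w/\sqrt\epsilon\le3\sqrt{wT}.
\end{equation}
Since $h_\cD(G)\le\norm G$, this proves the statements about TSG in (a) and
(b). The statement in (c) follows from $\E\norm G_p\le C\sqrt p\,n^{1/p}$,
after scaling $\cS$ by $n^{1/p-1/2}$ if $p>2$.

For an upper bound in (c) that is uniform in $p$, let $Z/\sigma$ have i.i.d.\
coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$, and take $c_t=1$ for
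$t\ge1$. Then $I=\pi^2/\sigma^2$, and (\ref{eq:fpl}) is at most
$\pi T\max\{1,n^{1/2-1/p}\}/\sigma+\sigma n^{1/p}$. Optimizing $\sigma$ gives
the bound.

\step{Step 2: the bound $T/\ln T$ in (a).}
We use the harmonic weights of \cite{FM}. Put $s_t=0$ for $t\notin[1,T]$, and
for $i\in\mathbb Z$ let
\[
  x_i=\sum_{j=1}^T\frac{s_{i-j}}j,\qquad y_i=\sum_{j=1}^T\frac{s_{i+j}}j.
\]
In round $t$, choose $j\in\{1,\dots,T\}$ with probability $1/(jH_T)$ and
output $\theta_t=x_{t-j}$. If this vector is zero, output a fixed nonzero
vector instead. Let $z_i$ be the decision that results from $x_i$; in both
cases $\ip{z_i}{x_i}=h_\cD(x_i)$. Since $\sum_ix_i=H_TS_T$ and $h_\cD$ is
subadditive, the expected reward is
\[
  \frac1{H_T}\sum_i\ip{z_i}{y_i}\ge h_\cD(S_T)-\frac1{H_T}\sum_i\norm{y_i-x_i}_2.
\]
The map $s\mapsto y-x$ is a convolution whose Fourier multiplier has modulus
$2|\sum_{j\le T}\sin(j\omega)/j|\le4$, by the classical bound on these partial
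sums. So $\sum_i\norm{y_i-x_i}_2^2\le16T$. At most $3T$ terms are nonzero, and
Cauchy--Schwarz bounds the expected regret by $4\sqrt3\,T/H_T\le7T/\ln T$.

\step{Step 3: hidden chains force regret.}
A \emph{hidden chain} of length $K$ and drift $A>0$ consists of random vectors
$u_k,a_k,e_k,g_k$ ($1\le k\le K$), a random symmetric compact set $W$, and
$\sigma$-fields $\cF_k$ such that $u_j,a_j,e_j$ are $\cF_k$-measurable for
$j\le k$. With $e_{K+1}=g_{K+1}=0$, we require the following for each
$k\le K$.
\begin{enumerate}
\item[(C1)] $\norm{u_k}\le1$ and $\E\norm{a_k}\le A$. The vectors $e_k$, $g_k$
  and all points of $W$ have dual norm at most $1$.
\item[(C2)] Both $u_k$ and $a_k$ are orthogonal to $W$, to $e_i$ for $i>k$,
  and to $g_i$ for $i\ge k$. Also $\ip{e_k}{u_k}\ge\frac12$,
  $\ip{e_i}{a_k}=0$ for all $i$, and $\ip{g_i}{a_k}\ge3$ for $i<k$.
\item[(C3)] For every fixed $\theta\in\R^n$, with conditional probability at
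  least $11/12$ given $\cF_k$,
  \begin{equation}\label{eq:hide}
    |\ip{e_i}\theta|+|\ip{g_i-g_k}\theta|\le\frac{i-k}{2K}\,h_W(\theta)
    \qquad\text{for all }k<i\le K+1.
  \end{equation}
\end{enumerate}

\begin{claim}
  If there is a hidden chain of length $K\le T$ and drift $A$, then
  $V(\cS,T)\ge2^{-11}\min\{\sqrt{KT},\,T/A\}$.
\end{claim}

To prove the claim, we build a random instance in which the decision $0$ earns
nothing and every sampler earns a negative amount. Set
\[
  L=\lfloor T/K\rfloor,\qquad
  \gamma=\min\Big\{\frac1{4\sqrt L},\frac1{2A}\Big\},\qquad\delta=\gamma/64.
\]
Let $b_1,\dots,b_{K+1}$ be independent uniform signs, independent of the
chain.

\emph{The decisions.} Let $B$ be the dual unit ball. For $1\le k\le K+1$ put
\[
  v_k=-b_ke_k-g_k,\qquad
  P_k=\frac14\Big(v_k+\frac{K+1-k}K\,(W+\delta B)\Big),
\]
and let $\cD=\bigcup_kP_k$. Then $\cD\subset B$ by (C1), and $P_{K+1}=\{0\}$.

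\emph{The states.} Split the first $KL$ rounds into $K$ phases of length $L$.
For each round $t$ of phase $k$, draw a sign $\xi_t$ with mean $\gamma b_k$,
independently of everything else given $b_k$. Call phase $k$ \emph{active} if
$\norm{a_k}\le2A$. This event lies in $\cF_k$ and has probability at least
$1/2$. In an active phase $k$, let
\[
  s_t=\tfrac12(\xi_tu_k+\gamma a_k)\in\cS.
\]
In all other rounds let $s_t=0$.

\emph{The first $k$ pieces are bad in phase $k$.} Fix a round $t$ of an active
phase $k$. Given the chain and the signs $b_j$, the state $s_t$ is independent
of $\theta_t$ and has mean $m_k=\frac\gamma2(b_ku_k+a_k)\in\cS$. By (C1) and
(C2), the number $\ip{v_i}{b_ku_k+a_k}$ is at most $1+1-3=-1$ for $i<k$, at
most $-\frac12$ for $i=k$, and zero for $i>k$. Since $W$ is orthogonal to
$m_k$, every $d\in P_i$ satisfies
\begin{equation}\label{eq:reward}
  \ip d{m_k}\le\frac\delta4-\frac\gamma{16}\,\mathbf 1\{i\le k\}.
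\end{equation}

\emph{The sampler often selects one of them.} For $i>k$ and any $\theta$,
\[
  4\big(h_{P_k}(\theta)-h_{P_i}(\theta)\big)
  =-b_k\ip{e_k}\theta+b_i\ip{e_i}\theta+\ip{g_i-g_k}\theta
  +\frac{i-k}K\big(h_W(\theta)+\delta h_B(\theta)\big).
\]
Suppose that $\theta_t$ satisfies (\ref{eq:hide}) and that
$b_k\ip{e_k}{\theta_t}\le0$. As $\theta_t\ne0$, we have $h_B(\theta_t)>0$, so
the expression above is strictly positive for all $i>k$. Every maximizer of
$\ip d{\theta_t}$ over $\cD$ then lies in $P_1\cup\dots\cup P_k$.

We bound the probabilities of these two conditions given $\cF_k$. The states
before round $t$ are functions of $\cF_k$-measurable vectors and of the
$\xi$'s, and the $\xi$'s are independent of the chain. Given $\cF_k$, the
vector $\theta_t$ is therefore independent of the chain. By (C3), it violates
(\ref{eq:hide}) with probability at most $1/12$.

Next, $\theta_t$ depends on $b_k$ only through fewer than $L$ signs with mean
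$\gamma b_k$. For one such sign, the Kullback--Leibler divergence between the
cases $b_k=1$ and $b_k=-1$ is
$\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. By Pinsker's inequality, the
two conditional laws of $\theta_t$ are within total variation distance
$\sqrt{3L\gamma^2/2}<1/3$. Since $e_k$ is $\cF_k$-measurable, the event
$b_k\ip{e_k}{\theta_t}\le0$ has conditional probability at least
$\frac12(1-\frac13)=\frac13$.

So, with probability at least $\frac12(\frac13-\frac1{12})=\frac18$, phase $k$
is active and $M(\theta_t)\in P_1\cup\dots\cup P_k$. By (\ref{eq:reward}), the
expected reward in each of the first $KL\ge T/2$ rounds is at most
$\delta/4-\gamma/128=-\gamma/256$. Because $0\in\cD$, the regret averaged over
the instance is at least
\[
  \frac{\gamma T}{512}\ge2^{-11}\min\{\sqrt{KT},\,T/A\}.
\]
Some realization of $\cD$ and $s_1,\dots,s_T$ does at least as badly as this
average, which proves the claim.

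\step{Step 4: a chain for every $\cS$.}
We always have $V(\cS,T)\ge\sqrt{T/2}$. Indeed, take $u$ and $d$ with
$\norm u=\norm d_*=\ip du=1$, let $\cD=\{d,-d\}$, and let the states be $\pm u$
with independent uniform signs. The expected regret is the mean absolute value
of a sum of $T$ such signs, which is at least $\sqrt{T/2}$. This settles the
lower bound in (b) for $n<10^4$. From now on let $n\ge10^4$, put $\cS$ in
L\"owner position, so that $\norm\cdot_*\le\norm\cdot_2$, and set
\[
  K=\min\{T,\lfloor\sqrt n/100\rfloor\}.
\]

We draw an orthonormal sequence $e_1,f_1,\dots,e_K,f_K$ in this order. At
stage $k$, let $Q$ be the orthogonal projection onto the complement of the
vectors already drawn. Draw $u_k$ from $\nu$ conditioned on
$\norm{Qu_k}_2\ge\frac12$, and put $e_k=Qu_k/\norm{Qu_k}_2$. Then draw $f_k$
uniformly among the unit vectors orthogonal to $e_1,f_1,\dots,e_k$. Let
$\cF_k$ be generated by $u_1,f_1,\dots,u_{k-1},f_{k-1},u_k$.

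By (\ref{eq:john}), $\E_{u\sim\nu}\norm{u-Qu}_2^2\le2K/n\le1/4$. By Markov's
inequality, the conditioning event thus has probability at least $1/2$. Since
$\ip{e_k}x=\ip{u_k}{Qx}/\norm{Qu_k}_2$, we obtain for every $x$, conditionally
on all draws that precede the vector in question,
\begin{equation}\label{eq:moments}
  \E\ip{e_k}x^2\le\frac{8\norm x_2^2}n,\qquad
  \E\ip{f_k}x=0,\qquad
  \E\ip{f_k}x^2\le\frac{2\norm x_2^2}n.
\end{equation}

Let $W$ be the Euclidean unit ball of the orthogonal complement of all $2K$
vectors, and put
\[
  g_i=\frac1{\sqrt{H_K}}\sum_{j=i}^K\frac{f_j}{\sqrt{j-i+1}},\qquad
  a_k=3\sqrt{H_K}\sum_{j=1}^{k-1}\frac{f_j}{\sqrt{k-j}}.
\]
These coefficients imitate the well-known square root of the triangular
all-ones matrix (see \cite{FHU}).

\emph{Condition (C1).} Clearly $u_k\in\cS$ and $\norm{g_k}_2\le1$, so only the
drift needs an argument. Realize $f_j$ as the normalized projection of an
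independent standard Gaussian vector $G_j$ onto the complement of the earlier
vectors. Given those vectors, the length of this projection and the remaining
component of $G_j$ are independent of $f_j$ and of all later draws. Hence
$\E[G_j\mid\text{chain}]=\chi_jf_j$, where $\chi_j\ge\sqrt n/2$ is the mean
length of a standard Gaussian vector in dimension $n-2j+1\ge n/2$. Write
$a_k=\sum_j\alpha_jf_j$, so that $\sum_j\alpha_j^2\le9H_K^2$. Jensen's
inequality gives
\[
  \E\norm{a_k}\le\E\Big\|\sum_j\frac{\alpha_j}{\chi_j}G_j\Big\|
  =\Big(\sum_j\frac{\alpha_j^2}{\chi_j^2}\Big)^{1/2}\E\norm G\le6\kappa H_K.
\]
We may therefore take $A=6\kappa H_K$.

\emph{Condition (C2).} The vector $u_k$ lies in the span of
$e_1,f_1,\dots,e_k$, and $a_k$ lies in the span of $f_1,\dots,f_{k-1}$. This
gives all the orthogonality relations. Also
$\ip{e_k}{u_k}=\norm{Qu_k}_2\ge\frac12$. For $i<k$, the inequality of
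arithmetic and geometric means gives
\[
  \ip{g_i}{a_k}=3\sum_{j=i}^{k-1}\frac1{\sqrt{(j-i+1)(k-j)}}
  \ge3\cdot\frac{2(k-i)}{k-i+1}\ge3.
\]

\emph{Condition (C3).} Condition on $\cF_k$. Neither side of (\ref{eq:hide})
changes if we project $\theta$ onto the complement of $e_1,f_1,\dots,e_k$. If
that projection is zero, (\ref{eq:hide}) is trivial. So assume that $\theta$
is a Euclidean unit vector in this complement. Then
\[
  1-h_W(\theta)^2=\sum_{i>k}\ip{e_i}\theta^2+\sum_{j\ge k}\ip{f_j}\theta^2,
\]
which has mean at most $10K/n$ by (\ref{eq:moments}). So
$h_W(\theta)\ge\frac12$ except with probability at most $14K/n$.

The variables $\ip{f_j}\theta$, $j\ge k$, are martingale differences. The
vector $g_i-g_k$ is a deterministic combination of these $f_j$, and its
squared coefficients sum to at most $2$, because $g_i$ and $g_k$ have
nonnegative coefficients. Thus $\E\ip{g_i-g_k}\theta^2\le4/n$, and the left
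side of (\ref{eq:hide}) has second moment at most $24/n$. By Chebyshev's
inequality, it exceeds $(i-k)/(4K)$ with probability at most
$384K^2/(n(i-k)^2)$. Summing over $i$, we find that (\ref{eq:hide}) fails with
probability at most
\[
  \frac{14K}n+\frac{\pi^2}6\cdot\frac{384K^2}n\le\frac{646K^2}n<\frac1{12}.
\]

We now apply the claim. We have $1\le A\le18\kappa\ln T$, and either $K=T$ or
$K\ge\sqrt n/200$. In both cases the lower bound in (b) follows. The lower
bound in (a) is the special case of the Euclidean ball, where $\kappa\le1$.
The lower bound in (c) for $p\ge2$ follows too: if $T\ge n^3$, then
$\kappa\le\sqrt n$ and $\ln T\le4T^{1/4}$ give
$T/(\kappa\ln T)\ge n^{1/4}\sqrt T/4$.

\step{Step 5: a longer chain for $1\le p<2$.}
Let $K=\lfloor n^{1/p}/1000\rfloor$. If $K=0$, the bound $V\ge\sqrt{T/2}$
suffices. Otherwise let $e_1,f_1,\dots,e_K,f_K$ be standard basis vectors
drawn uniformly without replacement, and let $\cF_k$ be generated by
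$e_1,f_1,\dots,e_k$. Put
\[
  u_k=e_k,\qquad g_k=f_k,\qquad a_k=3\sum_{j<k}f_j,
\]
and let $W$ be the part of the dual unit ball supported on the $n-2K$ unused
coordinates. Conditions (C1) and (C2) hold with $A=3K$.

For (C3), condition on $\cF_k$. As before, we may assume that $\theta$
vanishes on the coordinates already drawn and that $\norm\theta_p=1$. Each
vector $z$ still to be drawn is uniform over at least $n/2$ basis vectors, so
\[
  \E|\ip z\theta|^p\le2/n,\qquad\E|\ip z\theta|\le2n^{-1/p}.
\]
The quantity $1-h_W(\theta)^p$ is the sum of $|\ip z\theta|^p$ over these
vectors and has mean at most $4K/n$. So $h_W(\theta)\ge\frac12$ except with
probability at most $8K/n$.

When $h_W(\theta)\ge\frac12$, inequality (\ref{eq:hide}) holds provided that
$|\ip{f_k}\theta|\le1/(12K)$ and that $|\ip{e_i}\theta|$ and
$|\ip{f_i}\theta|$ are at most $(i-k)/(12K)$ for $k<i\le K$. All the vectors
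still to be drawn have the same conditional law, and
\[
  \sum_{m\ge1}\mathbb P\Big[|\ip z\theta|>\frac m{12K}\Big]
  \le12K\,\E|\ip z\theta|\le24Kn^{-1/p}.
\]
We apply this bound to $f_k$, to the $e_i$ and to the $f_i$. The total failure
probability is at most $8K/n+72Kn^{-1/p}\le80Kn^{-1/p}<1/12$, which is (C3).

Finally, $T\ge n^3\ge9K^3$ implies $T/A\ge\sqrt{KT}$. The claim gives
$V\ge2^{-11}\sqrt{KT}$ with $K\ge n^{1/p}/2000$. This is the remaining lower
bound in (c).
\end{proof}

\noindent{\bf Note:} On the Euclidean ball, the proof gives two further facts.
First, the sets $\cD$ of Step 4 are all orthogonal images of a single set that
depends only on $n$ and $T$. So the lower bound in (a) persists if the sampler
is told the shape of $\cD$ and lacks only its orientation. Second, the factor
$2$ in (\ref{eq:hide}) lets us replace $W$ in Step 3 by a $\frac12$-net of
$W$, which at worst halves $h_W$. We may also replace $B$ by the $2n$ signed
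basis vectors. The hard sets then have $e^{O(n)}$ elements. For sets of at
most $N$ decisions, (\ref{eq:width}) shows that TSG has regret
$O((\log N)^{1/4}\sqrt T)$ in any dimension, and so no sampler can improve
this dependence on $N$ in general.

\begin{thebibliography}{99}
\bibitem{G} A. Gopalan, ``Thompson sampling for online learning with linear
  experts,'' arXiv:1311.0468, 2013.
\bibitem{KV} A. Kalai and S. Vempala, ``Efficient algorithms for online
  decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, pp.~291--307,
  2005.
\bibitem{ALST} J. Abernethy, C. Lee, A. Sinha, and A. Tewari, ``Online linear
  optimization via smoothing,'' in \emph{COLT}, 2014.
\bibitem{KPST} R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng,
  ``U-calibration: Forecasting for an unknown agent,'' in \emph{COLT}, 2023.
\bibitem{LSS} H. Luo, S. Senapati, and V. Sharan, ``Optimal multiclass
  U-calibration error and beyond,'' arXiv:2405.19374, 2024.
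\bibitem{CH} A. Cohen and T. Hazan, ``Following the perturbed leader for
  online structured learning,'' in \emph{ICML}, 2015.
\bibitem{NTF} J. Negrea, A. Terenin, and G. Farina, ``Anisotropic Gaussian
  follow-the-perturbed-leader for structured online learning,''
  arXiv:2612.49037.
\bibitem{FM} M. Fishelson and M. Mohri, ``High-dimensional online calibration
  from harmonic weights,'' arXiv:2610.07740, 2026.
\bibitem{Sharp} ``Sharp bounds for high-dimensional online calibration,''
  arXiv:2612.46695.
\bibitem{Ball} K. Ball, ``An elementary introduction to modern convex
  geometry,'' in \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem{WS} B. Woodworth and N. Srebro, ``Tight complexity bounds for
  optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford,
  ``Complexity of highly parallel non-smooth convex optimization,'' in
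  \emph{NeurIPS}, 2019.
\bibitem{WGKT} J. Weibel, P. Gaillard, W. M. Koolen, and A. Taylor, ``An
  $\Omega(T^{3/4})$ lower bound for projection-free online learning with
  linear minimization oracles,'' arXiv:2610.37845, 2026.
\bibitem{FHU} H. Fichtenberger, M. Henzinger, and J. Upadhyay, ``Constant
  matters: Fine-grained error bound on differentially private continual
  observation,'' in \emph{ICML}, 2023.
\end{thebibliography}

\end{document}
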